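# A Short Proof of the Burnetas–Katehakis Theorem on Sequential Allocation

Claude

*Autonomous unpublished manuscript*

Suppose that one of $m$ populations with unknown parameters $\theta$ is sampled in each period. Burnetas and Katehakis showed that (i) every uniformly fast convergent policy has regret at least $M(\theta)\log n+o(\log n)$, and (ii) under conditions on the estimators, a class of index policies attains this bound. We give a short, self-contained proof of both statements. Statement (i) follows from one application of Jensen's inequality, with no data processing inequality, testing inequality or law of large numbers. Statement (ii) follows from one counting argument. It relies on two continuity properties that the original paper asserts and uses but does not list among its conditions, and we show that it is false without either of them. We also give a short verification of all the hypotheses for distributions with finite support.

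## 1. INTRODUCTION

Consider $m$ independent sequences $Y_{a1},Y_{a2},\dots$, $a=1,\dots,m$. The $a$th consists of independent copies of an integrable variable $Y_a$ with density $f_a(y,\theta_a)$ relative to a measure $\nu_a$. Everything is known except the parameters $\theta_a\in\Theta_a\subseteq\mathbb R^{k_a}$. In each period an experimenter selects a population and receives the next term of its sequence. The regret is the expected loss relative to always selecting a population of largest mean.

Lai and Robbins [10] found the best possible growth rate of the regret for one-parameter families. Burnetas and Katehakis [3, Theorem 1] extended the result to the model above. Their theorem consists of a lower bound for all uniformly fast convergent policies and a matching upper bound for explicit index policies.

The simplest proof of the lower bound known to us is due to Garivier, Ménard and Stoltz [8], who build on [9]. It is the proof followed in the recent papers [2, 13]. It computes the divergence between the laws of the history under the true parameter and under an alternative. It then applies the data processing inequality to a randomized event, estimates the resulting Bernoulli divergence, and uses fast convergence at both parameters. The proof in [11, Chapter 16] passes instead through the Bretagnolle–Huber inequality.

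This paper contributes the following. (a) We keep only the first step of that argument, in the form of Wald's identity, which is needed anyway to express the regret. The event, the data processing inequality and the Bernoulli divergence are all replaced by the single line (3.4), and fast convergence is used at the alternative only. (b) We prove the upper bound in one pass, without distinguishing cases. The count itself is the standard one of [3, 1, 4], and here we claim only a shorter arrangement. (c) We identify the properties of the model on which the upper bound of [3] depends, and show that they cannot be omitted. Thus we assume nothing that [3] does not use, and we obtain all the conclusions of its Theorem 1. (d) We replace the long verification for finite support in [3, Section 4.1] by one short lemma and a compactness argument.

The tools are classical. Wald [15] combined his identity with Jensen's inequality to bound expected sample sizes, and the first two inequalities of (3.4) are the easy half of the Donsker–Varadhan formula [7]. What we have not found elsewhere is the observation that applying this to the Laplace transform of the sample count, at the point $(\log n)/n$, gives the sharp constant directly.

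## 2. THE PARTIAL INFORMATION MODEL

We follow the notation of [3], writing $\theta=(\theta_1,\dots,\theta_m)\in\Theta=\Theta_1\times\dots\times\Theta_m$. Our conventions are $\inf\varnothing=\infty$, $\sup\varnothing=-\infty$, $1/\infty=0$ and $1/0=\infty$.

### 2.1. Histories, Policies and Estimators

Let $A_t$ and $X_t$ be the population selected and the outcome received in period $t=0,1,\dots$, and let $\omega_n=(A_0,X_0,\dots,A_{n-1},X_{n-1})$. A policy $\pi$ selects $a$ in period $t$ with probability $\pi_t(a,\omega_t)$. Given $\omega_t$ and $A_t=a$, the outcome $X_t$ is distributed as $Y_a$. Hence $\omega_n$ has density

$$\prod_{t<n}\pi_t(A_t,\omega_t)\,f_{A_t}(X_t,\theta_{A_t}).\tag{2.1}$$

Let $T_n(a)=\sum_{t<n}\mathbf 1\{A_t=a\}$. If $h(Y_a)$ is integrable, conditioning the $t$th term on $(\omega_t,A_t)$ gives Wald's identity

$$\mathbf E_\theta^\pi\sum_{t<n}\mathbf 1\{A_t=a\}\,h(X_t)=\mathbf E_{\theta_a}h(Y_a)\cdot\mathbf E_\theta^\pi T_n(a).\tag{2.2}$$

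We are given estimators $\hat\theta_a^j\in\Theta_a$ that are functions of $Y_{a1},\dots,Y_{aj}$, with $\hat\theta_a^0$ arbitrary. Their joint law does not depend on the policy.

### 2.2. Unobservable Quantities

For $\phi,\psi\in\Theta_a$ and $\varepsilon\ge0$, define:

1. $\mu_a(\phi)=\mathbf E_\phi Y_a$ and $\mathbf I(\phi,\psi)=\mathbf E_\phi\log\bigl(f_a(Y_a,\phi)/f_a(Y_a,\psi)\bigr)$;
2. $\mu^*=\mu^*(\theta)=\max_a\mu_a(\theta_a)$ and $\mathbf O(\theta)=\{a:\mu_a(\theta_a)=\mu^*\}$;
3. $\mathbf J_a(\phi,\theta;\varepsilon)=\inf\{\mathbf I(\phi,\psi):\mu_a(\psi)>\mu^*-\varepsilon\}$;
4. $\mathbf B(\theta)=\{a\notin\mathbf O(\theta):\mu_a(\psi)>\mu^*\text{ for some }\psi\in\Theta_a\}$;
5. $\mathbf K_a(\theta)=\mathbf J_a(\theta_a,\theta;0)$ and $\mathbf M(\theta)=\sum_{a\in\mathbf B(\theta)}(\mu^*-\mu_a(\theta_a))/\mathbf K_a(\theta)$.

Note that $\mathbf K_a(\theta)=\infty$ for $a\notin\mathbf O(\theta)\cup\mathbf B(\theta)$. The logarithm in item 1 is integrable whenever $\mathbf I<\infty$, because its negative part is at most $f_a(Y_a,\psi)/f_a(Y_a,\phi)$.

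The following are treated in [3] as properties of the model, valid for all $\theta$.

**(S1)** $\mathbf K_a(\theta)>0$ for $a\in\mathbf B(\theta)$, so that $\mathbf M(\theta)$ is finite [3, Section 2.2].

**(S2)** For $a\notin\mathbf O(\theta)$ and small $\varepsilon>0$, the function $\mathbf J_a(\cdot,\theta;\varepsilon)$ is lower semicontinuous at $\theta_a$. (Full continuity is asserted in [3, Remark 4(b)].)

**(S3)** $\lim_{\varepsilon\downarrow0}\mathbf J_a(\theta_a,\theta;\varepsilon)=\mathbf K_a(\theta)$ for $a\in\mathbf B(\theta)$ [3, end of the proof of Proposition 2(a)].

The lower bound uses none of them.

### 2.3. Optimality Criteria

The regret is $R_n^\pi(\theta)=n\mu^*-\mathbf E_\theta^\pi\sum_{t<n}X_t$. By (2.2) with $h(y)=y$,

$$R_n^\pi(\theta)=\sum_a(\mu^*-\mu_a(\theta_a))\,\mathbf E_\theta^\pi T_n(a).\tag{2.3}$$

The class $C_{\rm UF}$ of *uniformly fast convergent* policies consists of those with $R_n^\pi(\theta)=o(n^\alpha)$ for all $\alpha>0$ and all $\theta$. The class $C_{\rm UM}$ of policies with *uniformly maximal convergence rate* consists of those $\pi^0\in C_{\rm UF}$ for which $\limsup_n R_n^{\pi^0}(\theta)/R_n^\pi(\theta)\le1$ whenever $\pi\in C_{\rm UF}$ and $\mathbf M(\theta)>0$.

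## 3. THE MAIN THEOREM

The index of population $a$ in period $k\ge1$ is

$$\mathbf U_a(\omega_k)=\mathbf u_a\Bigl(\hat\theta_a^{T_k(a)},\frac{\log k}{T_k(a)}\Bigr),\qquad \mathbf u_a(\phi,\gamma)=\sup\{\mu_a(\psi):\mathbf I(\phi,\psi)<\gamma\}.\tag{3.1}$$

At sample size zero it is read as $\sup_\psi\mu_a(\psi)$, and $\mathbf U_a(\omega_0)=\mu_a(\hat\theta_a^0)$. The class $C_R$ consists of the policies that always select a population of largest index, with ties broken in any way. The conditions of [3], required for all $\theta$, are as follows.

**Condition A1.** $\lim_{\varepsilon\downarrow0}\mathbf J_a(\theta_a,\theta;\varepsilon)=\infty$ for $a\notin\mathbf O(\theta)\cup\mathbf B(\theta)$.

**Condition A2.** $\mathbf P_{\theta_a}(\|\hat\theta_a^j-\theta_a\|>\varepsilon)=o(1/j)$ for all $a$ and $\varepsilon>0$.

**Condition A3.** $\mathbf P_{\theta_a}(D_k(a,\varepsilon))=o(1/k)$ for all $a$ and $\varepsilon>0$, where
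$$D_k(a,\varepsilon)=\{\mathbf u_a(\hat\theta_a^j,(\log k)/j)<\mu_a(\theta_a)-\varepsilon\text{ for some }j\le k\}.$$

*Remark 1.* (a) In [3], (A1) is imposed only when the set defining $\mathbf J_a$ is nonempty for every $\varepsilon>0$. Otherwise it holds automatically, so the two versions are equivalent.

(b) Properties (S2) and (S3) do not follow from (A1)–(A3). Section 4.2 shows that part (2) of the theorem is false if either is dropped. Continuity hypotheses of this kind are made explicit in later work such as [6].

**THEOREM 1.** (1) *For every $\pi\in C_{\rm UF}$, $\theta\in\Theta$ and $a\in\mathbf B(\theta)$,*
$$\liminf_{n\to\infty}\mathbf E_\theta^\pi T_n(a)/\log n\ge1/\mathbf K_a(\theta).$$

(2) *In a model with properties* (S1)–(S3), *let* (A1)–(A3) *hold. Then, for every $\pi^0\in C_R$ and $\theta\in\Theta$:*

(a) *for $a\notin\mathbf O(\theta)$, $\limsup_n\mathbf E_\theta^{\pi^0}T_n(a)/\log n$ is at most $1/\mathbf K_a(\theta)$ if $a\in\mathbf B(\theta)$, and is $0$ otherwise;*

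(b) $0\le R_n^{\pi^0}(\theta)=\mathbf M(\theta)\log n+o(\log n)$;

(c) $\pi^0\in C_{\rm UM}$.

*Proof.* For (1), minimize over $\phi$ in Proposition 1 below; if no $\phi$ qualifies, then $\mathbf K_a(\theta)=\infty$ and there is nothing to prove. For (2a), let $\gamma\uparrow\mathbf K_a(\theta)$ in Proposition 2.

By (2.3) and (2a), $\limsup R_n^{\pi^0}(\theta)/\log n\le\mathbf M(\theta)<\infty$ for all $\theta$, so $\pi^0\in C_{\rm UF}$. By (2.3) and (1), $\liminf R_n^\pi(\theta)/\log n\ge\mathbf M(\theta)$ for every $\pi\in C_{\rm UF}$. Taking $\pi=\pi^0$ gives (2b), and dividing the two bounds gives (2c). ∎

**PROPOSITION 1.** *Let $\phi\in\Theta_a$ satisfy $\mu_a(\phi)>\mu^*(\theta)$ and $I:=\mathbf I(\theta_a,\phi)<\infty$. Let $\theta'$ be $\theta$ with $\theta_a$ replaced by $\phi$. For every policy $\pi$ and every $n\ge1$,*

$$\Bigl(I+\frac{\log n}{n}\Bigr)\mathbf E_\theta^\pi T_n(a)\ \ge\ \log n-\log\bigl(1+\mathbf E_{\theta'}^\pi[n-T_n(a)]\bigr).\tag{3.2}$$

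*In particular, if $\pi\in C_{\rm UF}$, then*

$$\liminf_{n\to\infty}\mathbf E_\theta^\pi T_n(a)/\log n\ge1/I.\tag{3.3}$$

*Proof.* Write $T=T_n(a)$, $\lambda=(\log n)/n$, $\mathbf E=\mathbf E_\theta^\pi$ and $\mathbf E'=\mathbf E_{\theta'}^\pi$. Let
$$L=\sum_{t<n}\mathbf 1\{A_t=a\}\log\frac{f_a(X_t,\theta_a)}{f_a(X_t,\phi)}.$$
By (2.2), $\mathbf EL=I\,\mathbf ET$. Therefore

$$e^{-(I+\lambda)\mathbf ET}\ \le\ \mathbf E\,e^{-L-\lambda T}\ \le\ \mathbf E'e^{-\lambda T}\ \le\ \frac{1+\mathbf E'[n-T]}{n}.\tag{3.4}$$

The first inequality is Jensen's. The second holds because, by (2.1), $e^{-L}$ is the ratio of the density of $\omega_n$ under $\theta'$ to its density under $\theta$, wherever the latter is positive. For the third, the bound $e^{-\lambda x}\le(1+n-x)/n$ holds at $x=0$ and $x=n$, and hence on $[0,n]$ by convexity. Taking logarithms gives (3.2).

If $\pi\in C_{\rm UF}$, then (2.3) gives $(\mu_a(\phi)-\mu^*(\theta))\,\mathbf E'[n-T]\le R_n^\pi(\theta')=o(n^\alpha)$ for every $\alpha>0$. So the last term of (3.2) is $o(\log n)$, and (3.3) follows. ∎

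*Remark 2.* The value of $\lambda$ is small enough to be negligible beside $I$, and large enough that $e^{-\lambda n}=1/n$. If we know only that $R_n^\pi(\theta')=O(n^\alpha)$ for one $\alpha\in(0,1)$, then (3.2) gives (3.3) with $(1-\alpha)/I$ on the right; compare [14]. Finite-horizon bounds of a similar form appear in [8, Eq. (10)] and [11, Lemma 16.3]. The gain here lies in the derivation.

**PROPOSITION 2.** *Assume* (S2), (S3) *and* (A1)–(A3). *If $\pi^0\in C_R$, $a\notin\mathbf O(\theta)$ and $0<\gamma<\mathbf K_a(\theta)$, then*
$$\mathbf E_\theta^{\pi^0}T_n(a)\le(\log n)/\gamma+o(\log n).$$

*Proof.* By (S3) or (A1), $\mathbf J_a(\theta_a,\theta;2\varepsilon)>\gamma$ for all small $\varepsilon>0$. By (S2) we can therefore fix $\varepsilon,\eta>0$ such that $\mathbf J_a(\phi,\theta;2\varepsilon)>\gamma$ whenever $\|\phi-\theta_a\|\le\eta$. Fix also $b\in\mathbf O(\theta)$.

Suppose that $a$ is selected in period $k<n$, and that $j=T_k(a)$ satisfies $j>(\log n)/\gamma$ and $\|\hat\theta_a^j-\theta_a\|\le\eta$. Then $(\log k)/j<\gamma<\mathbf J_a(\hat\theta_a^j,\theta;2\varepsilon)$, so no $\psi$ admitted in (3.1) has mean above $\mu^*-2\varepsilon$. Since $a$ has the largest index,
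$$\mathbf U_b(\omega_k)\le\mathbf U_a(\omega_k)\le\mu^*-2\varepsilon,$$
and so $D_k(b,\varepsilon)$ occurs. Different selections of $a$ have different values of $j$. Hence
$$T_n(a)\le1+\frac{\log n}{\gamma}+\sum_{j=1}^{n-1}\mathbf 1\{\|\hat\theta_a^j-\theta_a\|>\eta\}+\sum_{k=1}^{n-1}\mathbf 1\{D_k(b,\varepsilon)\}.$$
By (A2) and (A3), both sums have expectation $o(\log n)$. ∎

This completes the proof of Theorem 1, which uses nothing from the next section.

## 4. APPLICATIONS OF THEOREM 1

### 4.1. Distributions with Finite Support

Let population $a$ take the known distinct values $r_1,\dots,r_d$. Its parameter ranges over the set $\Sigma$ of probability vectors with $d$ positive coordinates, and $\mu_a(p)=\sum_y r_yp_y$. As in [3], we use the estimator $\hat p_y^j=(n_y+1)/(j+d)$, where $n_y$ counts the occurrences of $r_y$ among the first $j$ outcomes. In this subsection $\|\cdot\|$ is the $\ell^1$ norm, and we use Pinsker's inequality $\mathbf I(q,p)\ge\|q-p\|^2/2$ [5, Chapter 11].

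**PROPOSITION 3.** *Such a population satisfies* (S1)–(S3) *and* (A1)–(A3).

*Proof.* Conditions (A2) and (A3) follow from Lemma 1 below with $g=\mu_a$. Property (S1) follows from Pinsker's inequality and the continuity of $\mu_a$.

Put $w(p,z)=\inf\{\mathbf I(p,q):q\in\Sigma,\ \mu_a(q)>z\}$. Since $w$ is nondecreasing in $z$, (S2), (S3) and (A1) all follow if $w$ is jointly lower semicontinuous at each $(p,z)$ with $z>\mu_a(p)$.

So let $(p^i,z_i)\to(p,z)$ with $w(p^i,z_i)<\gamma<\infty$. Choose $q^i$ with $\mu_a(q^i)>z_i$ and $\mathbf I(p^i,q^i)<\gamma$. Since $\mathbf I(p^i,q^i)\ge p_y^i\log(1/q_y^i)-\log d$ for each $y$, the coordinates of $q^i$ are bounded away from zero. A subsequence therefore converges to some $q\in\Sigma$ with $\mu_a(q)\ge z$ and $\mathbf I(p,q)\le\gamma$. For small $s>0$, the point $q+s(q-p)$ lies in $\Sigma$ and has mean above $z$. Letting $s\downarrow0$ gives $w(p,z)\le\gamma$. ∎

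The lemma uses the method of types [5, Chapter 11], which was applied to allocation problems in [12], among others.

**LEMMA 1.** *Let $p\in\Sigma$, let $g:\Sigma\to\mathbb R$ be continuous, and let $\varepsilon>0$. Then $\mathbf P_p(\|\hat p^j-p\|>\varepsilon)$ decays exponentially in $j$. Moreover, for some $\rho>0$,*

$$\sum_{j\ge1}\mathbf P_p\Bigl(\sup\{g(v):\mathbf I(\hat p^j,v)<(\log k)/j\}<g(p)-\varepsilon\Bigr)=O(k^{-1-\rho}).\tag{4.1}$$

*Proof.* The estimator $\hat p^j$ has at most $(j+1)^d$ possible values. The value $q$ corresponds to the counts $n_y=(j+d)q_y-1$. So, with $C=\prod_yp_y^{-1}$,

$$\mathbf P_p(\hat p^j=q)=\mathbf P_q(\hat p^j=q)\prod_y(p_y/q_y)^{n_y}\le Ce^{-j\mathbf I(q,p)}.\tag{4.2}$$

Pinsker's inequality now gives the first claim in the form

$$\mathbf P_p(\|\hat p^j-p\|>\varepsilon)\le C(j+1)^de^{-j\varepsilon^2/2}.\tag{4.3}$$

Choose $\rho\in(0,1)$ such that $g(v)\ge g(p)-\varepsilon$ whenever $\|v-p\|\le2\rho$. Let $k\ge2$, and let $q$ be a value of $\hat p^j$ for which the event in (4.1) occurs. The point $q$ is admitted in the supremum, so $\|q-p\|>2\rho$ and $\mathbf I(q,p)\ge2\rho^2$. The point $v=(1-\rho)p+\rho q$ is within $2\rho$ of $p$, so it is not admitted. By convexity,
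$$(\log k)/j\le\mathbf I(q,v)\le(1-\rho)\mathbf I(q,p).$$
Combining the two bounds,
$$j\mathbf I(q,p)=(1-\rho^2)j\mathbf I(q,p)+\rho^2j\mathbf I(q,p)\ge(1+\rho)\log k+2\rho^4j.$$
By (4.2), the sum in (4.1) is at most $Ck^{-1-\rho}\sum_j(j+1)^de^{-2\rho^4j}$. ∎

### 4.2. Models Without the Continuity Properties

In both examples $m=2$, and population 1 has a single parameter value and always yields $0$. Its index is $0$ for $k\ge2$, and it satisfies every hypothesis trivially.

**EXAMPLE 1** (only (S3) fails). An outcome of population 2 is obtained by tossing three times a coin with unknown probability $p\in(0,1)$ of heads. It equals $-9,\,7,\,-5,\,3$ for $0,1,2,3$ heads, respectively. Then
$$\mu_2(p)=3(2p-1)^2(4p-3),\qquad \mathbf I(p,q)=3\kappa(p,q),$$
where $\kappa$ is the Bernoulli divergence. If the first $j$ outcomes contain $H_j$ heads, let $\hat p^j=(H_j+1)/(3j+2)$.

Lemma 1, applied to the $3j$ tosses with $d=2$, gives (A2) and (A3). When population 2 is not optimal, it belongs to $\mathbf B(\theta)$ and $\mathbf K_2=3\kappa(p,3/4)>0$, so (A1) and (S1) hold. Up to a continuous entropy term, $\mathbf J_2(\cdot,\theta;\varepsilon)$ is a finite-valued infimum of affine functions. Such an infimum is concave and hence continuous on $(0,1)$, so (S2) holds.

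Take $p=1/4$, so that $\mathbf K_2=\frac32\log3>1$. Let $\pi^0\in C_R$ break ties in favor of population 2. Since $\mu_2(1/2)=0$, this policy selects population 2 in period $k\ge2$ whenever $j=T_k(2)$ satisfies $j\,\mathbf I(\hat p^j,1/2)<\log k$.

Almost surely $\mathbf I(\hat p^j,1/2)\to3\kappa(1/4,1/2)<0.4$. So there is a finite random $N$ with $j\,\mathbf I(\hat p^j,1/2)\le j+N$ for all $j$. If $T_n(2)<\log(n/2)-N$, then population 2 was selected in every period $k\in[n/2,n)$, which is impossible for large $n$. By Fatou's lemma,
$$\liminf_{n\to\infty}\mathbf E_\theta^{\pi^0}T_n(2)/\log n\ge1>1/\mathbf K_2.$$
Thus (2a) and (2b) fail. The gap between alternatives that tie the best mean and alternatives that exceed it is also noted, for a testing problem with the same three values of $p$, in [13, Section 3].

**EXAMPLE 2** (only (S2) fails). Let
$$\Theta_2=\{(p,0):0<p<1\}\cup\{(1/4,1/i):i=2,3,\dots\}.$$
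At $(p,0)$ the outcome is $1$ with probability $p$ and $-1$ otherwise. At $(1/4,1/i)$ it is the constant $i$. If an outcome $i\ge2$ is seen, the estimator reports the true parameter. Otherwise, let $\hat p^j$ be the estimate of $p$ from Section 4.1. The estimator reports $(1/4,1/(j+1))$ if $|\hat p^j-1/4|\le j^{-1/4}$, and $(\hat p^j,0)$ if not.

This modification moves the estimate by a uniformly vanishing amount and can only raise the index, so (A2) and (A3) hold by Lemma 1. The added parameters are at infinite divergence from every $(p,0)$, so (A1), (S1) and (S3) hold by Proposition 3.

Now take $\theta_2=(1/4,0)$ and any policy in $C_R$. Population 2 is selected infinitely often, because at any fixed sample size its index is positive for large $k$. By (4.3) and the Borel–Cantelli lemma, almost surely its index at sample size $j$ equals $j+1$ for all large $j$. So it is eventually selected in every period, and the regret grows linearly.
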